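\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\scrS}{\mathscr{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\title{An Exact Differential Characterization of Common-Noise Contraction\\ in Nonsmooth Finsler Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes contraction between trajectories of an It\^o stochastic differential equation that share the same noise, without assuming that the underlying metric is differentiable.
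The coefficients are right-continuous in time and $C^1$ in the state, locally uniformly in time.
The Finsler structure is either continuous and possibly nonconvex, or lower semicontinuous and convex.
If the flow is strongly complete or the distance is proper, then $L^p$-contraction for any $p\in[1,\infty]$ is equivalent to a viscosity inequality for the metric derivative of the distance; the case $p=\infty$ is almost sure contraction.
For proper distances, the inequality also rules out explosion.
This removes the smoothness hypothesis from the theorems of Koo, Lee, and Shim, and gives an exact criterion in the absence of their convexity hypothesis.
The equivalence extends to estimates with overshoot that hold at stopping times, with no loss in the rate or the overshoot constant.
Explicit criteria follow for polyhedral norms and weighted $1$-norms, and are applied to noise-induced synchronization in weakly coupled networks.
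\end{abstract}

\section{Introduction}

Contraction theory deduces the convergence of trajectories toward each other from a pointwise inequality for a metric on infinitesimal displacements \cite{LS98,FS14}.
Its reach depends on which metrics are allowed.
For networks in particular, the natural choices are often nonsmooth, with the $1$-norm and the $\infty$-norm as the main examples \cite{DJB22}.

For stochastic systems, one may compare trajectories under independent noise \cite{PTS09} or under common noise \cite{ARR08,Amin22}.
In the latter setting, Koo, Lee, and Shim \cite[Thms.~4 and~6]{KLS26} recently gave differential conditions for $L^p$- and almost sure contraction of stochastic differential equations (SDEs) in time-dependent Finsler distances.
They assume H\"older continuous Jacobians, a strongly complete flow, and a Finsler structure that is twice continuously differentiable off the zero section.
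Their conditions are then sufficient, and they are necessary if the structure is also convex.
Wu \cite{Wu26} obtained related sufficient conditions, for globally Lipschitz systems with $p\in[1,2]$ and for complete Riemannian manifolds with $p=2$, again with twice differentiable certificates.
Much earlier, Li \cite[Thm.~5.3]{Li94} used an inequality of the same kind on complete Riemannian manifolds to show that curves of initial conditions do not explode if one trajectory does not.
Nonsmooth distances, including the $1$- and $\infty$-norms, are the first open direction listed in \cite[Sec.~8]{KLS26}.

The present paper settles this question for all Finsler structures that are continuous, or lower semicontinuous and convex.
We assume that the coefficients are right-continuous in time and $C^1$ in the state, locally uniformly in time, and that either the flow is strongly complete or the distance is proper.
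Theorem~\ref{thm:main} then shows that contraction holds if and only if the metric derivative of the distance satisfies the inequality of \cite{KLS26} in the viscosity sense.
For a continuous structure, the metric derivative is its convex envelope.
For a proper distance, non-explosion is a conclusion.

We obtain two further results under the same hypotheses.
First, an incremental estimate with overshoot $C$ holds at all bounded stopping times exactly when some Finsler structure within a factor $C$ of the metric derivative satisfies the inequality with the same rate (Theorem~\ref{thm:overshoot}).
Earlier converse results treat deterministic systems \cite{WD20}, discrete-time stochastic systems \cite{KH24}, and linear SDEs \cite[Cor.~1]{Wu26}.
Second, for polyhedral norms and weighted $1$-norms, the inequality reduces to finitely many explicit conditions at each point.
These include structural constraints on the noise that cannot be seen where the norm is differentiable.
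For instance, contraction in the $\infty$-norm on $\bbR^n$, $n\geq3$, forces the noise coefficients to be affine in the state.

The proofs build on several known ideas.
Passing from displacements to lengths and then to distances is the scheme of \cite{LS98,FS14,KLS26}.
We integrate mean-square derivatives along curves as in \cite{Wu26}, and we stop a whole curve at an exit time as in \cite{Li94}.
Viscosity supersolutions were used as stochastic Lyapunov functions by Bardi and Cesaroni \cite{BC05} and Cesaroni \cite{Ces06}.
Those results require Lipschitz coefficients, which the variational dynamics need not have here.
We therefore use an anisotropic version of the inf-convolution technique of \cite{JLS88}, adapted to the triangular form of the variational dynamics.

Section~\ref{sec:setup} fixes the setting.
Sections~\ref{sec:main} and~\ref{sec:overshoot} state and prove the two theorems, and Section~\ref{sec:special} derives the explicit criteria.
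Section~\ref{sec:discussion} shows that two of the restrictions cannot be dropped.
Section~\ref{sec:application} treats a network example, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:}
The filtration $(\mathcal F_t)_{t\in\bbR}$ satisfies the usual conditions.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the $L^p$-norm of a random variable, $e_i$ for the standard basis vectors, and $\wedge,\vee$ for minimum and maximum.
``Lower semicontinuous'' is abbreviated to ``lsc.''

\section{Problem Setup}
\label{sec:setup}

\subsection{System and Trajectories}

We study the It\^o SDE
\begin{equation}
\label{eqn:sde}
dx=f(t,x)dt+\sum_{j=1}^m\sigma_j(t,x)dW_t^j,\qquad x\in\bbR^n,
\end{equation}
where $W$ is an $m$-dimensional $(\mathcal F_t)$-Wiener process.

\begin{hypothesis}
\label{hyp:reg}
The functions $f$ and $\sigma_j$ are
\begin{enumerate}[label=(\alph*),nosep]
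\item right-continuous and locally bounded in $t$ for each $x$,
\item differentiable in $x$, and for all compact $J\subset\bbR$ and $K\subset\bbR^n$, the Jacobians $\partial_xf(t,\cdot)$ and $\partial_x\sigma_j(t,\cdot)$, $t\in J$, are uniformly bounded and equicontinuous on $K$.
\end{enumerate}
\end{hypothesis}

This is weaker than \cite[Hypothesis~1]{KLS26}.
By the Arzel\`a--Ascoli theorem, the map
\[
\Theta(t)\coloneqq(f,\sigma_j,\partial_xf,\partial_x\sigma_j)_{j\leq m}(t,\cdot)
\]
is locally bounded and right-continuous into $C(K)$ for every closed ball $K$.
Like any right-continuous map into a metric space, it has at most countably many discontinuities.

The \emph{$N$-truncated system} is obtained by multiplying $f$ and $\sigma_j$ by a smooth compactly supported function of $x$ that equals one for $\|x\|\leq N+1$.
Its solutions $\phi^N_{t_0,t}(\xi)$ have a version that is continuous in $(t,\xi)$ \cite[Ch.~4]{Kun90}.
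Let $T_N(\xi)$ be the first time $t\geq t_0$ with $\|\phi^N_{t_0,t}(\xi)\|\geq N$.
The maximal solution $\phi_{t_0,t}(\xi)$ of \eqref{eqn:sde} agrees with $\phi^N_{t_0,t}(\xi)$ up to $T_N(\xi)$, and its explosion time is $\tau_\infty(t_0,\xi)=\lim_NT_N(\xi)$.
The system is \emph{complete} if $\tau_\infty(t_0,\xi)=\infty$ a.s.\ for each $(t_0,\xi)$.
It is \emph{strongly complete} if the exceptional null set can be chosen independently of $\xi$.

For $q=(t,x,v)\in\bbR\times\bbR^n\times\bbR^n$, define
\[
a_0(q)\coloneqq(1,\,f,\,\partial_xf\,v),\qquad a_j(q)\coloneqq(0,\,\sigma_j,\,\partial_x\sigma_j\,v),\quad j=1,\dots,m.
\]
Time, state, and infinitesimal displacement together form a solution $Z(s)=(s,x(s),v(s))$ of
\begin{equation}
\label{eqn:lift}
dZ=a_0(Z)ds+\sum_{j=1}^ma_j(Z)dW^j_s.
\end{equation}
We write $Z^q$ for the solution starting from $q$.
The equation for $v$ is linear once $x$ is given, so $Z^q$ is unique and exists as long as $x$ does.
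For $\psi$ of class $C^{1,2}$, that is, $C^1$ in $t$ and $C^2$ in $(x,v)$, put
\[
\scrL\psi\coloneqq\nabla\psi^\top a_0+\frac12\sum_{j=1}^ma_j^\top\nabla^2\psi\,a_j,\qquad \scrS_j\psi\coloneqq\nabla\psi^\top a_j .
\]
Only second derivatives in $(x,v)$ enter $\scrL\psi$.

\subsection{Finsler Distance}

\begin{definition}
\label{def:finsler}
Let $F:\bbR^{1+2n}\to[0,\infty]$, written $F_t(x,v)$, be lsc with $F_t(x,0)=0$ and $F_t(x,cv)=cF_t(x,v)>0$ for $c>0$ and $v\neq0$.
For absolutely continuous curves $\gamma:[0,1]\to\bbR^n$, set
\[
\ell_t(\gamma)\coloneqq\int_0^1F_t(\gamma,\dot\gamma)\,dr,\qquad
\sfd_t(x,y)\coloneqq\inf\{\ell_t(\gamma):\gamma(0)=x,\ \gamma(1)=y\}.
\]
If $\sfd_t$ is finite everywhere, we call $F$ a \emph{Finsler structure} and $\sfd_t$ its \emph{Finsler distance}.
\end{definition}

The distance need not be symmetric.
When $F$ is finite and continuous, polygonal approximation shows that it is the distance used in \cite{KLS26}.
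In general, the sets $\{(t,x,y):\sfd_t(x,y)<c\}$ are continuous images of Borel subsets of $\bbR\times W^{1,1}$.
Hence $\sfd$ is universally measurable, and the expectations below are well defined.

\begin{hypothesis}
\label{hyp:F}
Either $F$ is finite and continuous, or $F_t(x,\cdot)$ is convex for every $(t,x)$.
\end{hypothesis}

\begin{hypothesis}
\label{hyp:complete}
At least one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item system \eqref{eqn:sde} is strongly complete,
\item $\sfd_t$ is \emph{proper}: for each $R>0$, $\inf\{\sfd_t(x,y):|t|\leq R,\ \|x\|\leq R,\ \|y\|\geq N\}\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{hypothesis}

Hypothesis~\ref{hyp:F} admits all norms, nonconvex continuous structures, norms with discontinuous lsc weights, and bracket-generating sub-Riemannian structures.
Properness holds for every complete time-independent Riemannian metric, and whenever $F_t(x,v)\geq c\|v\|/(1+\|x\|)$ with $c>0$.

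Different structures can induce the same distance, so an exact criterion must refer to an object determined by $\sfd_t$.
We use a lower relaxed limit in the sense of \cite{BP87}, which we call the \emph{metric derivative}:
\begin{equation}
\label{eqn:Fbar}
\bar F_t(x,v)\coloneqq\lim_{r\downarrow0}\ \inf\Big\{\frac{\sfd_s(y,y+hw)}{h}:\|(s,y,w)-(t,x,v)\|<r,\ 0<h<r\Big\}.
\end{equation}
The \emph{convex envelope} $F^{**}_t(x,\cdot)$ is the supremum of the linear functions lying below $F_t(x,\cdot)$.
The continuous case of the next lemma goes back to Busemann and Mayer \cite{BM41}.

\begin{lemma}
\label{lem:Fbar}
The function $\bar F$ is a Finsler structure.
Under Hypothesis~\ref{hyp:F}, it induces $\sfd_t$.
If $F$ is finite and continuous, then $\bar F=F^{**}$.
\end{lemma}

\begin{proof}
By construction, $\bar F$ is lsc, positively homogeneous, and zero at $v=0$.
Since $F$ is lsc, it is bounded below by a positive multiple of $\|v\|$ on each compact set of points $(t,x)$.

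Suppose that $c^\top w\leq F_t(x,w)$ for all $w$, and let $\theta\in(0,1)$.
Then $\theta c^\top w<F_t(x,w)$ on the unit sphere.
By compactness, $\theta c^\top w\leq F_s(y,w)$ for all $w$, all $s$ near $t$, and all $y$ in a ball $B$ centered at $x$.
For $y$ close to $x$, a curve from $y$ to $y+hw$ has $\ell_s$-length at least $h\theta c^\top w$ if it stays in $B$, and at least a fixed positive constant otherwise.
Thus $\bar F\geq F^{**}$, and in particular $\bar F>0$ for $v\neq0$.

If $\ell_t(\gamma)<\infty$, then $\sfd_t(\gamma(r),\gamma(r+h))\leq\int_r^{r+h}F_t(\gamma,\dot\gamma)$ gives $\bar F_t(\gamma,\dot\gamma)\leq F_t(\gamma,\dot\gamma)$ a.e.
So the distance of $\bar F$ is at most $\sfd_t$.
For convex $F$, the reverse inequality follows from $\bar F\geq F^{**}=F$.

For finite continuous $F$, we have $F_t^{**}(x,v)=\inf\{\sum_iF_t(x,v_i):\sum_iv_i=v\}$.
Polygons with steps $hv_i$ and $h(w-v)$ therefore give
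\[
\limsup_{h\downarrow0,\ w\to v}\sfd_t(x,x+hw)/h\leq F^{**}_t(x,v).
\]
Hence $\bar F=F^{**}$.
Moreover, for each absolutely continuous $\gamma$, the absolutely continuous function $r\mapsto\sfd_t(\gamma(0),\gamma(r))$ has derivative at most $\bar F_t(\gamma,\dot\gamma)$ a.e.
Integration gives the reverse inequality in this case.
\end{proof}

\subsection{Modes of Contraction}

Let $x_i(t)=\phi_{t_0,t}(\xi_i)$, $i=1,2$.
Given a rate $\lambda\in\bbR$, write
\[
D(t)\coloneqq e^{\lambda(t-t_0)}\sfd_t(x_1(t),x_2(t)).
\]
We follow \cite{KLS26}, but also allow $p=\infty$ and $\lambda\leq0$.

\begin{definition}
Let $p\in[1,\infty]$.
System \eqref{eqn:sde} is \emph{$L^p$-contracting} in $\sfd_t$ with rate $\lambda$ if it is complete and $\|D(t)\|_{L^p}\leq D(t_0)$ for all $t\geq t_0$ and all $\xi_1,\xi_2$.
It is \emph{AS-contracting} if it is complete and, for all $t_0,\xi_1,\xi_2$, almost surely $D(t)\leq D(t_0)$ for every $t\geq t_0$.
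\end{definition}

\section{$L^p$- and Almost Sure Contraction}
\label{sec:main}

\subsection{Differential Characterization}

For smooth $F$, the condition of \cite{KLS26} is $\scrL F^p\leq-p\lambda F^p$, and the chain rule gives
\begin{equation}
\label{eqn:chain}
\scrL\psi^p=p\psi^{p-1}\Big(\scrL\psi+\frac{p-1}{2\psi}\sum_{j}(\scrS_j\psi)^2\Big)\qquad\text{for }\psi>0.
\end{equation}
When $F$ has no derivatives, we let the operators act on test functions, as in the theory of viscosity solutions \cite{CIL92}.
A function $\psi$ \emph{touches $F$ at $q$} if $\psi$ is $C^{1,2}$ near $q$, $\psi\leq F$ near $q$, and $\psi(q)=F(q)$.

\begin{definition}
A Finsler structure $F$ \emph{satisfies condition \eqref{eqn:cond}} if
\begin{equation}
\label{eqn:cond}
\scrL\psi+\frac{p-1}{2\psi}\sum_{j=1}^m(\scrS_j\psi)^2\leq-\lambda\psi\qquad\text{at }q
\end{equation}
whenever $\psi$ touches $F$ at a point $q=(t,x,v)$ with $v\neq0$.
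For $p=\infty$, an inequality involving $p$ is understood to hold for every finite $p\geq1$.
Thus \eqref{eqn:cond} then means $\scrS_j\psi=0$ for all $j$ and $\scrL\psi\leq-\lambda\psi$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $F$ be a Finsler structure with distance $\sfd_t$, and suppose that Hypotheses~\ref{hyp:reg}--\ref{hyp:complete} hold.
For $p\in[1,\infty]$ and $\lambda\in\bbR$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item System \eqref{eqn:sde} is $L^p$-contracting in $\sfd_t$ with rate $\lambda$.
\item The metric derivative $\bar F$ satisfies condition \eqref{eqn:cond}.
\item Some Finsler structure inducing $\sfd_t$ satisfies condition \eqref{eqn:cond}.
\end{enumerate}
For $p=\infty$, they are also equivalent to AS-contraction in $\sfd_t$ with rate $\lambda$.
The implication (a)$\Rightarrow$(b) requires only Hypothesis~\ref{hyp:reg}.
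\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

We first compare the theorem with earlier results.

\begin{enumerate}[label=(\roman*),nosep]
\item If $F$ is $C^{1,2}$ for $v\neq0$, then $F$ touches itself, and any touching function has the same gradient and a smaller Hessian in $(x,v)$.
So \eqref{eqn:cond} is equivalent to the classical inequality.
Since $\bar F=F$ for convex continuous $F$, Theorem~\ref{thm:main} contains both parts of \cite[Thms.~4 and~6]{KLS26}.

\item For nonconvex continuous $F$, contraction is decided by $F^{**}$ alone.
This makes the heuristic discussion in \cite[Sec.~6.2]{KLS26} precise.
A nonsmooth theory is needed even when $F$ is smooth, because $F^{**}$ need not be $C^2$.

\item Statement (a) includes completeness.
For a proper distance, global existence therefore need not be checked separately, not even from one initial point as in \cite[Thm.~5.3]{Li94}.

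\item Checking the classical inequality almost everywhere is not enough.
For $dx=-x\,dt+Bx\,dW_t$, the $1$-norm, and $p=1$, it holds with $\lambda=1$ wherever the norm is differentiable.
Yet by Corollary~\ref{cor:one}, no rate $\lambda\in\bbR$ is valid unless $B$ is diagonal.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

Lemma~\ref{lem:Fbar} gives (b)$\Rightarrow$(c), and AS-contraction clearly implies $L^\infty$-contraction.
It remains to prove the sufficiency of (c) and the necessity of (b).

\subsubsection*{Sufficiency}

We prove a stronger statement, which is used again in Section~\ref{sec:overshoot}.

\begin{proposition}
\label{prop:suff}
Let $F$ be any Finsler structure satisfying \eqref{eqn:cond} for some $p\in[1,\infty]$, and suppose that Hypotheses~\ref{hyp:reg} and~\ref{hyp:complete} hold.
Then \eqref{eqn:sde} is complete, and $\|D(\tau)\|_{L^p}\leq D(t_0)$ for every bounded stopping time $\tau\geq t_0$.
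If $p=\infty$, then \eqref{eqn:sde} is AS-contracting.
\end{proposition}

\begin{proof}
Assume $p<\infty$ until the last paragraph.

\textit{Step 1: Infinitesimal displacements.}
Let $q_0=(t_0,\xi,\zeta)$, and let $\tau\geq t_0$ be a bounded stopping time such that the state component of $Z^{q_0}$ stays in a fixed ball on $[t_0,\tau]$.
We claim that
\begin{equation}
\label{eqn:step1}
\|e^{\lambda(\tau-t_0)}F(Z^{q_0}(\tau))\|_{L^p}\leq F(q_0).
\end{equation}
For $M>0$, put $U\coloneqq1\wedge(e^{p\lambda(t-t_0)}F^p/M)$, and let $\psi$ touch $U$ at an arbitrary point $q=(t,x,v)$.
Then $\scrL\psi(q)\leq0$, as the following three cases show.
\begin{itemize}[nosep]
\item If $U(q)=1$, then $\psi$ has a local maximum at $q$.
\item If $v=0$, then $\psi(\cdot,\cdot,0)$ has a local maximum at $(t,x)$, and the $v$-components of all $a_j(q)$ vanish.
\item Otherwise $0<U(q)<1$, and $e^{-\lambda(t-t_0)}(M\psi)^{1/p}$ touches $F$ at $q$. We then use \eqref{eqn:chain} and \eqref{eqn:cond}.
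\end{itemize}
Apply Lemma~\ref{lem:super} in the Appendix, stopping also when $\|v\|$ reaches a level $R$.
Letting $R\to\infty$ gives $\bbE U(Z^{q_0}(\tau))\leq U(q_0)$.
Multiplying by $M$ and letting $M\to\infty$ proves \eqref{eqn:step1}.

\textit{Step 2: Stopped curve lengths.}
Fix $T>t_0$, a curve $\gamma$ with $\ell_{t_0}(\gamma)<\infty$, and $N>\max\|\gamma\|$.
Let $(t,x_r(t),v_r(t))$ solve \eqref{eqn:lift} for the $N$-truncated system, starting from $(t_0,\gamma(r),\dot\gamma(r))$.
By Lemma~\ref{lem:quotient}, the map $\xi\mapsto\phi^N_{t_0,\cdot}(\xi)$ is $C^1$ from $\bbR^n$ into $L^2(\Omega;C([t_0,T];\bbR^n))$.
Therefore
\[
x_r=x_0+\int_0^rv_s\,ds
\]
as a Bochner integral in this space.
Choose a jointly measurable version of $v_r$.
The identity then holds pathwise for all $t\in[t_0,T]$ and all rational $r$ almost surely, and hence for all $r$ by continuity.
Thus $\phi^N_{t_0,t}\circ\gamma$ is absolutely continuous, with length
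\[
L(t)\coloneqq\int_0^1F_t(x_r(t),v_r(t))\,dr .
\]
Let $\tau_N\coloneqq\min_rT_N(\gamma(r))$.
This is the first time at which the continuous adapted process $\max_r\|x_r(t)\|$ reaches $N$, and the truncation is inactive up to that time.
For any stopping time $\tau\leq\tau_N\wedge T$, \eqref{eqn:step1} and Minkowski's integral inequality give
\begin{equation}
\label{eqn:step2}
\|e^{\lambda(\tau-t_0)}L(\tau)\|_{L^p}\leq\ell_{t_0}(\gamma).
\end{equation}

\textit{Step 3: Non-explosion.}
We show that the system is complete and that $\tau_N\uparrow\infty$ a.s.
Under Hypothesis~\ref{hyp:complete}(a), the relatively open sets $\{r:T_N(\gamma(r))>T\}$ increase to $[0,1]$, and the claim follows by compactness.

Assume Hypothesis~\ref{hyp:complete}(b).
Fix $R>\|\gamma(0)\|$, and let $m_N$ be the infimum of $\sfd_t(x,y)$ over $t\in[t_0,T]$, $\|x\|\leq R$, and $\|y\|\geq N$.
On the event $\{\tau_N\leq T\wedge T_R(\gamma(0))\}$, we have $L(\tau_N)\geq m_N$.
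By \eqref{eqn:step2} and Markov's inequality,
\[
\bbP\big(\tau_N\leq T\wedge T_R(\gamma(0))\big)\leq e^{|\lambda|(T-t_0)}\ell_{t_0}(\gamma)/m_N\longrightarrow0 .
\]
Since $R$ and $T$ are arbitrary, we obtain
\begin{equation}
\label{eqn:step3}
\tau_\infty(t_0,\gamma(0))\leq\lim_N\tau_N\leq\tau_\infty(t_0,\gamma(1))\quad\text{a.s.}
\end{equation}
At every time $s$, the origin is joined to every $y$ by a curve of finite length.
Hence $\tau_\infty(s,0)\leq\tau_\infty(s,y)$ a.s.
The solution starting from the origin must leave the unit ball before it explodes.
So the Burkholder--Davis--Gundy inequality with exponent four gives
\[
\bbP(\tau_\infty(s,y)\leq s+h)\leq\bbP(\tau_\infty(s,0)\leq s+h)\leq c\,h^2
\]
for $s\in[t_0,T]$ and $h\leq1$, with $c$ independent of $s$ and $y$.
Divide $[t_0,T]$ into $k$ equal intervals.
The Markov property yields $\bbP(\tau_\infty(t_0,\xi)\leq T)\leq c(T-t_0)^2/k$ for all large $k$.
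The system is therefore complete, and \eqref{eqn:step3} gives $\tau_N\uparrow\infty$.

\textit{Step 4: Distances.}
Let $\gamma$ join $\xi_1$ to $\xi_2$, and let $\tau\leq T$ be a stopping time.
On $\{\tau\leq\tau_N\}$, we have $D(\tau)\leq e^{\lambda(\tau-t_0)}L(\tau)$.
Applying \eqref{eqn:step2} to $\tau\wedge\tau_N$ and letting $N\to\infty$ gives $\|D(\tau)\|_{L^p}\leq\ell_{t_0}(\gamma)$.
Taking the infimum over $\gamma$ proves the estimate.

Finally, let $p=\infty$.
The preceding steps apply to every finite exponent, so \eqref{eqn:step1} also holds in $L^\infty$.
Use it at the times $t\wedge\tau_N$ with $t$ rational.
By Fubini's theorem, almost surely and for a.e.\ $r$,
\[
e^{\lambda(t-t_0)}F_t(x_r(t),v_r(t))\leq F_{t_0}(\gamma(r),\dot\gamma(r))
\]
for all rational $t\in[t_0,\tau_N\wedge T)$.
Since $F$ is lsc and the paths are continuous, this extends to all $t$ in that interval.
Integrating in $r$ and letting $N,T\to\infty$ gives $D(t)\leq\ell_{t_0}(\gamma)$ for all $t\geq t_0$, almost surely.
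A minimizing sequence of curves completes the proof.
\end{proof}

\subsubsection*{Necessity}

We first pass from distances to displacements, and then from displacements to test functions.
In both lemmas, Hypothesis~\ref{hyp:reg} holds, the system is complete, and $p\in[1,\infty]$.

\begin{lemma}
\label{lem:blowup}
Suppose that $\|D(\tau)\|_{L^p}\leq CD(t_0)$ for all initial data and all deterministic times $\tau\geq t_0$.
Then, for all $q=(t,x,v)$ and deterministic $\tau\geq t$,
\[
\|e^{\lambda(\tau-t)}\bar F(Z^q(\tau))\|_{L^p}\leq C\bar F(q).
\]
The same implication holds for stopping times taking finitely many values.
\end{lemma}

\begin{proof}
Choose $(s_k,y_k,w_k)\to q$ and $h_k\downarrow0$ such that $\sfd_{s_k}(y_k,y_k+h_kw_k)/h_k\to\bar F(q)$.
Put $\tau_k\coloneqq\tau\vee s_k$ and
\[
x^k\coloneqq\phi_{s_k,\tau_k}(y_k),\qquad v^k\coloneqq\big(\phi_{s_k,\tau_k}(y_k+h_kw_k)-x^k\big)/h_k .
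\]
By Lemma~\ref{lem:quotient}, $(\tau_k,x^k,v^k)\to Z^q(\tau)$ a.s.\ along a subsequence.
Definition \eqref{eqn:Fbar} then gives
\[
\bar F(Z^q(\tau))\leq\liminf_k\sfd_{\tau_k}(x^k,x^k+h_kv^k)/h_k\quad\text{a.s.}
\]
The result follows from the hypothesis and Fatou's lemma, which is also valid for the $L^\infty$-norm.
\end{proof}

For an lsc function $G\geq0$ and $h>0$, define
\[
P_hG(q)\coloneqq e^{\lambda h}\|G(Z^q(t+h))\|_{L^p},\qquad q=(t,x,v).
\]

\begin{lemma}
\label{lem:dynkin}
If a Finsler structure $H$ satisfies $P_hH\leq H$ along a sequence $h\downarrow0$, then it satisfies \eqref{eqn:cond}.
\end{lemma}

\begin{proof}
Since $L^p$-norms increase with $p$, it suffices to consider finite $p$.
Let $\psi$ touch $H$ at $q=(t,x,v)$ with $v\neq0$.
Choose a smooth cutoff $0\leq\chi\leq1$ that equals one near $q$ and has compact support in a neighborhood where $0<\psi\leq H$.
With $s$ denoting the time variable, the function $\varphi\coloneqq\chi e^{p\lambda(s-t)}\psi^p$ lies below $e^{p\lambda(s-t)}H^p$ everywhere.
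By It\^o's formula,
\[
\bbE\int_t^{t+h}\scrL\varphi(Z^q(s))\,ds=\bbE\varphi(Z^q(t+h))-\varphi(q)\leq(P_hH(q))^p-H(q)^p\leq0 .
\]
The integrand is bounded, and it tends to $\scrL\varphi(q)$ as $s\downarrow t$ because $\Theta$ is right-continuous.
Dividing by $h$ and passing to the limit gives $\scrL\varphi(q)\leq0$.
By \eqref{eqn:chain}, this is \eqref{eqn:cond}.
\end{proof}

If (a) holds, Lemma~\ref{lem:blowup} with $C=1$ gives $P_h\bar F\leq\bar F$, and Lemma~\ref{lem:dynkin} gives (b).
This completes the proof of Theorem~\ref{thm:main}.

\section{Contraction with Overshoot}
\label{sec:overshoot}

\subsection{Differential Characterization}

Contraction in one distance gives decay with overshoot in every equivalent distance \cite[Prop.~10]{KLS26}.
Allowing lsc structures leads to a converse that preserves both constants.

\begin{theorem}
\label{thm:overshoot}
Suppose that Hypotheses~\ref{hyp:reg}--\ref{hyp:complete} hold.
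For $p\in[1,\infty]$, $\lambda\in\bbR$, and $C\geq1$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item System \eqref{eqn:sde} is complete, and $\|D(\tau)\|_{L^p}\leq CD(t_0)$ for all $t_0,\xi_1,\xi_2$ and all bounded stopping times $\tau\geq t_0$.
\item There is a Finsler structure $H$ with $\bar F\leq H\leq C\bar F$ that satisfies \eqref{eqn:cond}.
\end{enumerate}
In (a), it suffices to consider stopping times taking finitely many values.
If $F$ is finite and continuous, $H$ can be chosen convex in $v$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_overshoot}.
\end{proof}

The next corollary expresses this in terms of the uniform incremental exponential stability (UIES) notions of \cite{KLS26}.
A complete system is \emph{AS-UIES} with constants $(C,\lambda)$ if, for all initial data, almost surely $D(t)\leq CD(t_0)$ for every $t\geq t_0$.
It is \emph{$L^p$-UIES} if $\|D(t)\|_{L^p}\leq CD(t_0)$ at deterministic times.

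\begin{corollary}
\label{cor:uies}
Suppose that Hypotheses~\ref{hyp:reg}--\ref{hyp:complete} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item System \eqref{eqn:sde} is AS-UIES in $\sfd_t$ with constants $(C,\lambda)$ if and only if it is AS-contracting with rate $\lambda$ in a Finsler distance $\sfd'_t$ with $\sfd_t\leq\sfd'_t\leq C\sfd_t$.
\item Let $p\in[1,\infty)$, and suppose that \eqref{eqn:sde} is $L^p$-contracting in $\sfd_t$ with some rate $-\kappa\leq0$.
If it is $L^p$-UIES in $\sfd_t$ with rate $\lambda>0$, then for each $\lambda'\in(0,\lambda)$ it is $L^p$-contracting with rate $\lambda'$ in a Finsler distance equivalent to $\sfd_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the ``if'' part is immediate.
Conversely, AS-UIES implies Theorem~\ref{thm:overshoot}(a) with $p=\infty$, and we apply Proposition~\ref{prop:suff} to the resulting $H$.

For (b), let $Y(t)\coloneqq\sfd_t^p(x_1(t),x_2(t))$ and $t_k\coloneqq t_0+k$.
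By the Markov property, $e^{-p\kappa t}Y(t)$ is a supermartingale.
For a finitely valued $\tau$, optional sampling at $(\tau\vee t_k)\wedge t_{k+1}$ gives $\bbE[Y(\tau)1_{\{t_k\leq\tau<t_{k+1}\}}]\leq e^{p\kappa}\bbE Y(t_k)$.
Hence
\[
\bbE[e^{p\lambda'(\tau-t_0)}Y(\tau)]\leq C^pe^{p(\kappa+\lambda')}Y(t_0)\sum_{k\geq0}e^{-p(\lambda-\lambda')k}.
\]
Now apply Theorem~\ref{thm:overshoot} and Proposition~\ref{prop:suff} with rate $\lambda'$.
\end{proof}

By Theorem~\ref{thm:main}, the growth assumption in (b) holds for the Euclidean distance if each $\partial_x\sigma_j$ is bounded and the symmetric part of $\partial_xf$ is bounded above.

\subsection{Proof of Theorem~\ref{thm:overshoot}}
\label{sec:proof_overshoot}

\subsubsection*{Sufficiency}

By Lemma~\ref{lem:Fbar}, the distance of $H$ lies between $\sfd_t$ and $C\sfd_t$.
It therefore inherits Hypothesis~\ref{hyp:complete}, and Proposition~\ref{prop:suff} applied to $H$ gives (a).

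\subsubsection*{Necessity}

We construct $H$ as the value function of an optimal stopping problem, following the classical construction of the least excessive majorant \cite[Ch.~I]{PS06}.
The operator $P_h$ is monotone and commutes with increasing limits.
It preserves lower semicontinuity, by Lemma~\ref{lem:quotient} and Fatou's lemma.
It preserves homogeneity and convexity in $v$, since $v(s)$ depends linearly on its initial value.
The Markov property gives $P_hP_{h'}=P_{h+h'}$.

For $q=(t,x,v)$, let
\[
H^{k,i}(q)\coloneqq\sup_\tau\|e^{\lambda(\tau-t)}\bar F(Z^q(\tau))\|_{L^p},
\]
where $\tau$ ranges over the stopping times with values in $\{t+l2^{-k}:l=0,\dots,i\}$.
Lemma~\ref{lem:blowup} gives $\bar F\leq H^{k,i}\leq C\bar F$.
Moreover,
\begin{equation}
\label{eqn:snell}
H^{k,0}=\bar F,\qquad H^{k,i+1}=\bar F\vee P_{2^{-k}}H^{k,i}.
\end{equation}
For $p<\infty$, this is backward induction for the $p$-th power of the reward; it extends from bounded to nonnegative rewards by monotone convergence.
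For $p=\infty$, it holds because $H^{k,i}$ is the maximum of $\bar F$ and $P_{l2^{-k}}\bar F$, $1\leq l\leq i$.
By \eqref{eqn:snell}, each $H^{k,i}$ is lsc and homogeneous, and it is convex in $v$ if $\bar F$ is.

Since $H^{k,i}\leq H^{k,i+1}$ and $H^{k,i}\leq H^{k+1,2i}$, the functions $H^{k,k2^k}$ increase to $H\coloneqq\sup_{k,i}H^{k,i}$.
Thus $H$ is a Finsler structure with the required bounds and convexity.
For $k\geq l$, iterating \eqref{eqn:snell} yields
\[
P_{2^{-l}}H^{k,k2^k}\leq H^{k,\,k2^k+2^{k-l}}\leq H .
\]
Letting $k\to\infty$ gives $P_{2^{-l}}H\leq H$ for every $l$.
Lemma~\ref{lem:dynkin} completes the proof.

\section{Special Cases}
\label{sec:special}

In this section, $A\coloneqq\partial_xf(t,x)$, $B_j\coloneqq\partial_x\sigma_j(t,x)$, $p\in[1,\infty]$, and $\lambda\in\bbR$.
The structures considered are convex and continuous, so $\bar F=F$.
In the proofs, it suffices to treat finite $p$.

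\subsection{Contraction in a Polyhedral Norm}

Let $|\cdot|$ be a norm on $\bbR^n$, $n\geq2$, whose unit ball is a polytope with vertex set $\mathcal W$.
Let $\mathcal C$ be the vertex set of the dual unit ball, so that $|v|=\max_{c\in\mathcal C}c^\top v$.
Every norm is proper, so no completeness assumption is needed.

\begin{corollary}
\label{cor:poly}
Under Hypothesis~\ref{hyp:reg}, system \eqref{eqn:sde} is $L^p$-contracting in $|\cdot|$ with rate $\lambda$ if and only if, at every $(t,x)$,
\begin{enumerate}[label=(\alph*),nosep]
\item $c-c'$ is an eigenvector of each $B_j^\top$ for every edge $[c,c']$ of the dual unit ball,
\item $c^\top Aw+\frac{p-1}2\sum_j(c^\top B_jw)^2\leq-\lambda$ for all $c\in\mathcal C$ and $w\in\mathcal W$ with $c^\top w=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that \eqref{eqn:cond} holds.
The function $u\mapsto c^\top u$ touches the norm at $w$, which gives (b).
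Let $[c,c']$ be an edge, and let $v\neq0$ satisfy $c^\top v=c'^\top v=|v|$.
For every $M>0$, the function
\[
\psi(u)=\tfrac12(c+c')^\top u+M\big((c-c')^\top u\big)^2
\]
lies below $c^\top u\vee c'^\top u$ near $v$, so it touches the norm at $v$.
The only term of \eqref{eqn:cond} that depends on $M$ is $M\sum_j((c-c')^\top B_jv)^2$.
Hence $(c-c')^\top B_jv=0$.
Such vectors $v$ span the hyperplane orthogonal to $c-c'$, which proves (a).

Conversely, assume (a) and (b), and let $\psi$ touch the norm at $q=(t,x,v)$ with $v\neq0$.
Then $c\coloneqq\nabla_v\psi(q)$ is a subgradient of the norm at $v$.
That is, $c$ belongs to the face $\Phi$ of the dual ball on which $c^\top v=|v|$.
Let $E$ be the orthogonal complement of the edge directions of $\Phi$.
Then $v\in E$, and $|u|=c^\top u$ for $u\in E$ near $v$.
By (a), $B_jE\subseteq E$.
So $\psi-c^\top u$ has zero gradient at $q$ and a local maximum there along $\bbR\times\bbR^n\times E$, a subspace containing $a_1(q),\dots,a_m(q)$.
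The left-hand side of \eqref{eqn:cond} is therefore at most
\[
c^\top Av+\frac{p-1}{2|v|}\sum_j(c^\top B_jv)^2 .
\]
By homogeneity of this bound, we may take $|v|=1$.
The bound is then convex in $c$ and in $v$ separately.
Without decreasing it, we can replace $c$ by a vertex of $\Phi$, and then $v$ by a vertex of the facet $\{u:|u|=c^\top u=1\}$.
Now (b) applies.
\end{proof}

\begin{corollary}
\label{cor:inf}
Let $n\geq3$.
Under Hypothesis~\ref{hyp:reg}, system \eqref{eqn:sde} is $L^p$-contracting in the $\infty$-norm with rate $\lambda$ if and only if $\sigma_j(t,x)=\beta_j(t)x+b_j(t)$ with scalar $\beta_j$, and
\[
\max_i\Big(A_{ii}+\sum_{k\neq i}|A_{ik}|\Big)+\frac{p-1}2\sum_j\beta_j^2\leq-\lambda\qquad\text{for all }(t,x).
\]
\end{corollary}

\begin{proof}
The edge directions of the dual ball are $e_i\pm e_k$, $i\neq k$.
If all of them are eigenvectors of $B_j^\top$, then $B_j^\top e_i\in\operatorname{span}(e_i,e_k)$ for every $k\neq i$.
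Since $n\geq3$, $B_j$ is diagonal, and the eigenvectors $e_i+e_k$ then force $B_j=\beta_j(t,x)I$.
The $i$-th component of $\sigma_j$, and hence $\beta_j$, depends only on $(t,x_i)$.
As $i$ is arbitrary, $\beta_j$ depends only on $t$.
Conversely, such $\sigma_j$ satisfy Corollary~\ref{cor:poly}(a).
Condition (b) there, with $w\in\{\pm1\}^n$ and $c=w_ie_i$, is the displayed inequality.
\end{proof}

\subsection{Contraction in a Weighted $1$-Norm}

\begin{corollary}
\label{cor:one}
Let $F_t(x,v)=\sum_i\rho_i(t,x)|v_i|$ with positive $C^{1,2}$ weights, and suppose that Hypotheses~\ref{hyp:reg} and~\ref{hyp:complete} hold.
System \eqref{eqn:sde} is $L^p$-contracting in the induced distance with rate $\lambda$ if and only if, at every $(t,x)$, each $B_j$ is a diagonal matrix $\operatorname{diag}(b_{1j},\dots,b_{nj})$ and, for every $k$,
\begin{equation}
\label{eqn:one}
\scrL\rho_k+\sum_jb_{kj}\scrS_j\rho_k+\rho_kA_{kk}+\sum_{i\neq k}\rho_i|A_{ik}|+\frac{p-1}{2\rho_k}\sum_j(\scrS_j\rho_k+\rho_kb_{kj})^2\leq-\lambda\rho_k .
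\end{equation}
For the $1$-norm, this reads $A_{kk}+\sum_{i\neq k}|A_{ik}|+\frac{p-1}2\sum_jb_{kj}^2\leq-\lambda$.
\end{corollary}

\begin{proof}
For $i\neq k$ and $M>0$, the function $\rho_kv_k+Mv_i^2$ touches $F$ at $(t,x,e_k)$.
Letting $M\to\infty$ in \eqref{eqn:cond} gives $(B_j)_{ik}=0$.
The function $\rho_kv_k+\sum_{i\neq k}s_i\rho_iv_i$, with constants $s_i=\operatorname{sign}A_{ik}$, touches $F$ at the same point and gives \eqref{eqn:one}.

Conversely, let $\psi$ touch $F$ at $q=(t,x,v)$ with $v\neq0$.
Put $s_i\coloneqq\partial_{v_i}\psi(q)/\rho_i(t,x)$, so that $|s_i|\leq1$ and $s_iv_i=|v_i|$.
Let $E$ be the span of those $e_i$ for which $v_i\neq0$.
The function $\tilde\psi(\cdot,\cdot,u)\coloneqq\sum_is_i\rho_iu_i$ equals $F$ on $\bbR\times\bbR^n\times E$ near $q$, and it has the same value and gradient as $\psi$ at $q$.
Since $B_jE\subseteq E$, we have $\scrL\psi\leq\scrL\tilde\psi$ at $q$, as in the proof of Corollary~\ref{cor:poly}.
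Direct computation and the Cauchy--Schwarz inequality give, at $q$,
\begin{align*}
\scrL\tilde\psi&\leq\sum_k|v_k|\Big(\scrL\rho_k+\sum_jb_{kj}\scrS_j\rho_k+\rho_kA_{kk}+\sum_{i\neq k}\rho_i|A_{ik}|\Big),\\
(\scrS_j\tilde\psi)^2/\tilde\psi&\leq\sum_k|v_k|(\scrS_j\rho_k+\rho_kb_{kj})^2/\rho_k .
\end{align*}
Thus \eqref{eqn:one} implies \eqref{eqn:cond}.
\end{proof}

\section{Further Discussions}
\label{sec:discussion}

\subsection{The Role of Completeness}

Hypothesis~\ref{hyp:complete} cannot be replaced by completeness of the system, even for analytic coefficients and an analytic Riemannian metric.
The following example is a lift to the universal cover of Elworthy's translation flow on the punctured plane (see \cite[Example~1]{Li94}), with a linear drift added.

\begin{example}
Identify $\bbR^2$ with $\mathbb C$, let $\lambda>0$ and $W=W^1+\mathrm iW^2$, and consider
\[
dx=-\lambda\,dt+e^{-x}dW_t,\qquad F(x,v)=|e^xv| .
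\]
The process $z=e^x$ solves $dz=-\lambda z\,dt+dW_t$.
A solution of this linear equation starting from $z\neq0$ almost surely never hits the origin, since $e^{\lambda t}z(t)$ is a time-changed planar Brownian motion.
Its continuous logarithm solves the equation for $x$, so the system is complete.
The variational equation is $dv=-e^{-x}v\,dW_t$, whence $d(e^xv)=-\lambda e^xv\,dt$.
Thus $\scrS_jF=0$ and $\scrL F=-\lambda F$, and \eqref{eqn:cond} holds for every $p\in[1,\infty]$.

However, the solutions starting from $0$ and $2\pi\mathrm i$ satisfy $x_2=x_1+2\pi\mathrm i$ at all times.
The exponential maps any curve joining them to a loop through $z(t)=e^{x_1(t)}$ that winds around the origin.
The Euclidean length of this loop equals the $F$-length of the curve.
Hence $\sfd(x_1(t),x_2(t))\geq2|z(t)|$, and $\bbE|z(t)|$ has a positive limit.
The system is not $L^p$-contracting with a positive rate for any $p\geq1$.
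\end{example}

\subsection{The Role of the Exponent}

The restriction $p\geq1$ enters through Minkowski's inequality in \eqref{eqn:step2}; compare \cite[Prop.~2.20]{CHJ13} for the Euclidean norm.
It cannot be relaxed.

\begin{example}
Let $p\in(0,1)$ and $\lambda=(1-p)/4$, and consider
\[
dx=\lambda x\,dt+\cos x\,dW^1_t+\sin x\,dW_t^2,\qquad F(x,v)=|v| .
\]
Hypotheses~\ref{hyp:reg}--\ref{hyp:complete} hold, and so does \eqref{eqn:cond}, because $\lambda+(p-1)/2=-\lambda$.
Take $\xi_2=\xi_1+2\pi$ and put $y\coloneqq x_2-x_1-2\pi$.
By periodicity, $dy=\lambda(y+2\pi)dt+y\,\beta(t)^\top dW_t$ with a bounded adapted process $\beta$, and $y(t_0)=0$.
Variation of constants gives $y\geq0$.
So the two trajectories never come closer than $2\pi$.
\end{example}

\section{Application}
\label{sec:application}

Noise-induced synchronization of one double-well system was certified in \cite[Sec.~7]{KLS26} with the weight $\rho(s)=1+\frac52e^{-7s^2/4}$, which satisfies\footnote{With $u=s^2$, \eqref{eqn:rho} is equivalent to $(3u-\frac54)e^{7u/4}+\frac54+\frac{15}{16}u-\frac{35}4u^2\geq0$. The Taylor coefficients of order three and higher are positive, so the left-hand side is at least $u(1.75-5.42u+3.4u^2+2u^3)$. Since $u^3\geq u^2-u/4$, this is at least $u(1.75-5.92u+5.4u^2)$, and the quadratic factor has negative discriminant.}
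\begin{equation}
\label{eqn:rho}
\tfrac12\rho''+(s-s^3)\rho'+(1-3s^2)\rho\leq-\tfrac14\rho .
\end{equation}
A nonsmooth structure carries this certificate over to networks.
Consider
\[
dx^i=\big(x^i-(x^i)^3+g_i(x)\big)dt+dW^i_t,\qquad i=1,\dots,n,
\]
where $x^i$ is the $i$-th coordinate, $g$ is $C^1$, $|g_i|\leq\alpha$ for every $i$, and $\sum_i|\partial_kg_i|\leq\beta$ for every $k$.
Take $F(x,v)=\sum_i\rho(x^i)|v_i|$.
We have $1\leq\rho\leq\frac72$ and $|\rho'|\leq3$, so the distance is proper, and the coupling adds at most $3\alpha+\frac72\beta$ to the left-hand side of \eqref{eqn:one}.
By \eqref{eqn:rho}, condition \eqref{eqn:one} holds with $p=1$ and $\lambda=\frac14-3\alpha-\frac72\beta$.
Corollary~\ref{cor:one} yields
\[
\bbE\|x_1(t)-x_2(t)\|_1\leq\tfrac72\,e^{-\lambda(t-t_0)}\|\xi_1-\xi_2\|_1 .
\]
If $12\alpha+14\beta<1$, two copies of the network driven by the same noise therefore synchronize exponentially.
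Neither the rate nor the prefactor depends on $n$.

\section{Conclusion}
\label{sec:conclusion}

Under Hypotheses~\ref{hyp:reg}--\ref{hyp:complete}, one viscosity inequality characterizes $L^p$-contraction, almost sure contraction, and stopping-time estimates with a prescribed overshoot.
It requires no differentiability of the metric and gives explicit tests for polyhedral norms and weighted $1$-norms.

Some cases remain outside this analysis.
We have not treated coefficients that are only Lipschitz in the state, or only measurable in time; the latter are allowed in the smooth sufficient conditions of \cite{Wu26} and in a remark of \cite{KLS26}.
The structure in Theorem~\ref{thm:overshoot} is only shown to be lsc, and it would be useful to know when it can be smoothed at a small cost in the rate.
The manifolds and non-synchronous couplings studied in \cite{Wu26} are another natural setting for nonsmooth certificates.

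\appendix

\section{Technical Lemmas}

The first lemma is a standard stability result (cf.\ \cite[Prop.~1]{Wu26}), stated with a variable initial time.

\begin{lemma}
\label{lem:quotient}
Suppose that Hypothesis~\ref{hyp:reg} holds, and let $J$ be a compact interval.
For $(s,y,w,h)\in J\times\bbR^{2n}\times\bbR$ and $t\geq s$, let
\[
x(t)\coloneqq\phi^N_{s,t}(y),\qquad v(t)\coloneqq\big(\phi^N_{s,t}(y+hw)-\phi^N_{s,t}(y)\big)/h .
\]
For $h=0$, let $v$ instead solve the truncated variational equation with $v(s)=w$.
Set $(x,v)=(y,w)$ for $t<s$.
Then $(s,y,w,h)\mapsto(x,v)$ is continuous into $L^2(\Omega;C(J;\bbR^{2n}))$.
If \eqref{eqn:sde} is complete, the same holds without truncation, in the sense of uniform convergence on $J$ in probability.
\end{lemma}

\begin{proof}
The truncated coefficients are bounded and globally Lipschitz in $x$, uniformly on $J$.
So the Burkholder--Davis--Gundy and Gr\"onwall inequalities give the continuity of $x$.
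For every $h$, the process $v$ solves a linear SDE whose drift matrix is
\[
1_{\{t\geq s\}}\int_0^1\partial_xf\big(t,(1-r)\phi^N_{s,t}(y)+r\phi^N_{s,t}(y+hw)\big)\,dr,
\]
where $f$ is truncated, and whose diffusion matrices are defined in the same way.
These matrices are uniformly bounded, and they converge in measure on $J\times\Omega$ along any convergent sequence of parameters.
Let $v^k$ correspond to such a sequence and $v$ to its limit.
Then $v^k-v$ solves a linear SDE with bounded matrices and an initial value tending to zero.
Its forcing terms are the differences of the matrices applied to $v$, and they tend to zero in $L^2(J\times\Omega)$ by dominated convergence.
The same two inequalities give $v^k\to v$.

For a complete system, the limiting trajectory stays in the open ball of radius $N$ on $J$ with probability arbitrarily close to one when $N$ is large.
On this event, the approximating trajectories are unaffected by the truncation, except with probability tending to zero.
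This proves the last assertion.
\end{proof}

The second lemma takes the place of It\^o's formula.

\begin{lemma}
\label{lem:super}
Suppose that Hypothesis~\ref{hyp:reg} holds.
Let $U:\bbR^{1+2n}\to[0,1]$ be lsc, and suppose that $\scrL\psi(q)\leq0$ whenever $\psi$ touches $U$ at $q$.
Let $Z$ solve \eqref{eqn:lift} with $Z(t_0)=q_0$, and let $\tau\geq t_0$ be a stopping time such that $Z$ stays in a fixed compact set $\mathcal K$ on $[t_0,\tau]$.
Then $\bbE U(Z(\tau))\leq U(q_0)$.
\end{lemma}

\begin{proof}
Choose a compact interval $J$ and a closed ball $K$ such that $J\times K\times K$ contains all points within distance $6$ of $\mathcal K$.
Below, $c$ denotes constants that depend only on $J$, $K$, and the coefficients.
Let $\omega_1$ be a common nondecreasing modulus of continuity of the Jacobians on $K$ for $t\in J$.
For $t\in J$ and $0<r\leq3$, put
\[
\omega_2(t,r)\coloneqq\sup_{|s-t|<r}\|\Theta(s)-\Theta(t)\|_{C(K)} .
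\]
This function is bounded, and it tends to zero as $r\downarrow0$ for all but countably many $t$.
It is measurable in $t$, since right-continuity allows us to restrict the supremum to rational $s$.

\textit{Step 1: Anisotropic regularization.}
For $0<\eta\leq\varepsilon\leq\delta\leq1$, define the quadratic form
\[
Q(q)=q^\top\Lambda q\coloneqq t^2/\eta+\|x\|^2/\varepsilon+\|v\|^2/\delta
\]
and the functions
\[
U_Q(q)\coloneqq\min_{q'}\{U(q')+\tfrac12Q(q-q')\},\qquad R_Q\coloneqq U_Q-U_{Q/2}.
\]
The function $U_Q-\frac12Q$ is concave.
Both $U_Q$ and $R_Q$ are continuous with values in $[0,1]$.
Since $U$ is lsc, $U_Q\to U$ and $R_Q\to0$ pointwise as $\delta\to0$.
Every minimizer $q'$ satisfies $U_{Q/2}(q)\leq U_Q(q)-\frac14Q(q-q')$, so
\begin{equation}
\label{eqn:minimizer}
Q(q-q')\leq2\wedge4R_Q(q).
\end{equation}

\textit{Step 2: An inequality with frozen coefficients.}
By Alexandrov's theorem \cite[Sec.~6.4]{EG92}, $U_Q$ has a second-order Taylor expansion at a.e.\ $q$, with gradient $g$ and Hessian $X$.
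Moreover, $X$ is the density of the absolutely continuous part of the distributional Hessian.
Fix such a point $q$ and a minimizer $q'$.
Since $U_Q\leq U(q')+\frac12Q(\cdot-q')$ with equality at $q$, we have $g=\Lambda(q-q')$ and $X\preceq\Lambda$.
For $\kappa>0$, define a symmetric matrix $Y$ by
\begin{equation}
\label{eqn:Y}
k^\top Yk\coloneqq\max_h\{h^\top(X-\kappa I)h-Q(h-k)\}.
\end{equation}
Because $X-\kappa I\prec\Lambda$, the maximum is attained at a vector $h$ that depends linearly on $k$.
For small $k$ and this $h$,
\begin{align*}
U(q'+k)&\geq U_Q(q+h)-\tfrac12Q(q-q'+h-k)\\
&\geq U_Q(q)+g^\top h+\tfrac12h^\top(X-\kappa I)h-\tfrac12Q(q-q')-g^\top(h-k)-\tfrac12Q(h-k)\\
&=U(q')+g^\top k+\tfrac12k^\top Yk .
\end{align*}
This polynomial touches $U$ at $q'$, so $g^\top a_0(q')+\frac12\sum_{j\geq1}a_j(q')^\top Ya_j(q')\leq0$.

Let $\bar q$ be any point.
Use \eqref{eqn:Y} with $k=a_j(q')$ and $h=a_j(\bar q)$, together with $g^\top u\leq\frac12Q(q-q')+\frac12Q(u)$ for $u=a_0(\bar q)-a_0(q')$.
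Letting $\kappa\downarrow0$ gives
\begin{equation}
\label{eqn:frozen}
g^\top a_0(\bar q)+\frac12\sum_{j=1}^ma_j(\bar q)^\top Xa_j(\bar q)\leq\frac12Q(q-q')+\frac12\sum_{j=0}^mQ\big(a_j(\bar q)-a_j(q')\big).
\end{equation}
Now suppose that $\bar q=(\bar t,\bar x,\bar v)\in\mathcal K$ and $\|q-\bar q\|\leq\theta\leq\sqrt\eta$.
By \eqref{eqn:minimizer}, $q'=(t',x',v')$ satisfies
\[
|\bar t-t'|<3\sqrt\eta,\qquad\|\bar x-x'\|\leq3\sqrt\varepsilon,\qquad\|\bar v-v'\|\leq3\sqrt\delta,
\]
as well as $\|\bar x-x'\|^2/\varepsilon+\|\bar v-v'\|^2/\delta\leq8R_Q(q)+2\theta^2/\varepsilon$.
The time component of $a_j(\bar q)-a_j(q')$ is zero.
Its $x$- and $v$-components are bounded, respectively, by
\[
c\big(\|\bar x-x'\|+\omega_2(\bar t,3\sqrt\eta)\big)\quad\text{and}\quad c\big(\|\bar v-v'\|+\omega_1(3\sqrt\varepsilon)+\omega_2(\bar t,3\sqrt\eta)\big).
\]
The first bound does not involve $v$; this is where the triangular form of \eqref{eqn:lift} is used.
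The right-hand side of \eqref{eqn:frozen} is therefore at most
\begin{equation}
\label{eqn:error}
c\big(R_Q(q)+\theta^2/\varepsilon+\mathcal E(\bar t)\big),\qquad \mathcal E(t)\coloneqq\frac{\omega_1(3\sqrt\varepsilon)^2}\delta+\frac{\omega_2(t,3\sqrt\eta)^2}\varepsilon .
\end{equation}

\textit{Step 3: Mollification and limits.}
Let $U_{Q,\theta}$ be the convolution of $U_Q$ with a nonnegative mollifier supported in the ball of radius $\theta$.
The singular part of the distributional Hessian of $U_Q$ is negative semidefinite, because $U_Q-\frac12Q$ is concave.
The coefficients on the left of \eqref{eqn:frozen} do not depend on $q$.
Averaging over $q$ and using \eqref{eqn:error} thus gives
\[
\scrL U_{Q,\theta}(\bar q)\leq c\Big(\max_{\|q-\bar q\|\leq\theta}R_Q(q)+\theta^2/\varepsilon+\mathcal E(\bar t)\Big)\qquad\text{for all }\bar q\in\mathcal K .
\]
Apply It\^o's formula to the smooth function $U_{Q,\theta}$ up to time $\tau$.
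The stochastic integral has a bounded integrand and hence mean zero.
Letting $\theta\downarrow0$ yields
\[
\bbE U_Q(Z(\tau))\leq U_Q(q_0)+c\,\bbE\int_{t_0}^\tau R_Q(Z(t))\,dt+c\int_J\mathcal E(t)\,dt .
\]
Given $\delta$, choose first $\varepsilon$ and then $\eta$ so small that $\int_J\mathcal E\,dt\leq\delta$.
The choice of $\eta$ is possible by dominated convergence.
Letting $\delta\downarrow0$ and using bounded convergence proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{LS98} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem{FS14} F.~Forni and R.~Sepulchre. A differential Lyapunov framework for contraction analysis. \emph{IEEE Trans. Automat. Control}, 59:614--628, 2014.

\bibitem{DJB22} A.~Davydov, S.~Jafarpour, and F.~Bullo. Non-Euclidean contraction theory for robust nonlinear stability. \emph{IEEE Trans. Automat. Control}, 67:6667--6681, 2022.

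\bibitem{PTS09} Q.-C. Pham, N.~Tabareau, and J.-J. Slotine. A contraction theory approach to stochastic incremental stability. \emph{IEEE Trans. Automat. Control}, 54:816--820, 2009.

\bibitem{ARR08} S.~S. Ahmad, N.~Rajan, and S.~Raha. The stochastic logarithmic norm for stability analysis of stochastic differential equations. arXiv:0809.0062, 2008.

\bibitem{Amin22} Z.~Aminzare. Stochastic logarithmic Lipschitz constants: A tool to analyze contractivity of stochastic differential equations. arXiv:2111.03155, 2021.

\bibitem{KLS26} S.~Koo, J.~G. Lee, and H.~Shim. Continuous-time stochastic contraction induced by common white noise. arXiv:2611.20256, 2026.

\bibitem{Wu26} D.~Wu. Wasserstein contraction of stochastic systems on manifolds: A differential approach. arXiv:2610.03264, 2026.

\bibitem{Li94} X.-M. Li. Strong $p$-completeness of stochastic differential equations and the existence of smooth flows on noncompact manifolds. \emph{Probab. Theory Related Fields}, 100:485--511, 1994.

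\bibitem{WD20} D.~Wu and G.-R. Duan. Further geometric and Lyapunov characterizations of incrementally stable systems on Finsler manifolds. arXiv:2002.11444, 2020.

\bibitem{KH24} Y.~Kawano and Y.~Hosoe. Contraction analysis of discrete-time stochastic systems. \emph{IEEE Trans. Automat. Control}, 69:982--997, 2024.

\bibitem{BC05} M.~Bardi and A.~Cesaroni. Almost sure stabilizability of controlled degenerate diffusions. \emph{SIAM J. Control Optim.}, 44:75--98, 2005.

\bibitem{Ces06} A.~Cesaroni. Lyapunov stabilizability of controlled diffusions via a superoptimality principle for viscosity solutions. \emph{Appl. Math. Optim.}, 53:1--29, 2006.

\bibitem{JLS88} R.~Jensen, P.-L. Lions, and P.~E. Souganidis. A uniqueness result for viscosity solutions of second order fully nonlinear partial differential equations. \emph{Proc. Amer. Math. Soc.}, 102:975--978, 1988.

\bibitem{Kun90} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

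\bibitem{BP87} G.~Barles and B.~Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 21:557--579, 1987.

\bibitem{BM41} H.~Busemann and W.~Mayer. On the foundations of calculus of variations. \emph{Trans. Amer. Math. Soc.}, 49:173--198, 1941.

\bibitem{CIL92} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{PS06} G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{CHJ13} S.~Cox, M.~Hutzenthaler, and A.~Jentzen. Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations. arXiv:1309.5595, 2013.

\bibitem{EG92} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

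\end{thebibliography}

\end{document}
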